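# I.C.A. with noisy neurons: conditions for exact separation by infomax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global maxima of the mutual information for $N$ neurons with noisy outputs and adaptive monotone transfer functions, fed by a noiseless invertible mixture of $N\ge2$ independent sources. We consider neurons whose optimal transfer function has finitely many levels, as is the case for Gaussian or Poisson noise with a bounded range. The classical argument for source separation then fails. We prove that separation is nevertheless exact once the capacity of a neuron exceeds a finite value independent of $N$, when the source laws belong to a fixed finite set of non-Gaussian laws with positive Schwartz densities. For generic positive Schwartz densities we obtain the exact condition: all maxima separate the sources if and only if the neuron has at least three levels. For weakly skewed sources, three levels impose the cross-cumulant conditions of Nadal and Parga.

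## 1. Introduction

The information theoretic approach to Independent Component Analysis (ICA) and Blind Source Separation (BSS) rests on two steps. First, maximal information transfer makes the outputs of a network independent, as shown for vanishing noise in [Nadal and Parga, 1994][1]. Second, independent linear forms in non-Gaussian sources cannot share a source, by the Darmois–Skitovich theorem [2, 3]. The algorithm of [Bell and Sejnowski, 1995][4] put this to practical use. In [Nadal and Parga, 1997][5, 6] it was shown that a small set of cross cumulants can replace full independence in the second step. The same authors put forward the mutual information as a tool for ICA with stochastic networks as well [5].

For stochastic neurons the first step was established in [Nadal, Brunel and Parga, 1998][7]. The second step does not carry over. With Gaussian or Poisson noise and a bounded range, the optimal transfer function is a staircase with finitely many levels [8, 9, 10, 11]. Independence of the outputs then amounts to finitely many equations on quantized linear forms, to which the Darmois–Skitovich theorem does not apply. Noise can indeed matter: in numerical work on natural images, with input and output noise, the optimal filters are no longer those of ICA [12].

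To our knowledge it has remained unknown whether infomax inverts the mixture at any nonzero noise level. Recent work on identifiability concerns vanishing cumulants of unquantized outputs [13, 14], or data which are quantized before being unmixed [15].

Here we answer this question for output noise. After reducing it to conditions on quantized outputs, we show the following for smooth, rapidly decreasing, positive source densities.

- For any finite set of non-Gaussian laws, separation is exact below a positive noise level which does not depend on the number of sources. At any noise level, each source stays concentrated on a bounded number of neurons.
- For generic sources, separation holds exactly when the optimal staircase has at least three levels. With two levels it holds up to blocks of at most four sources.

We also show that three levels suffice for two explicit families of sources.

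## 2. The mutual information at finite noise

### 2.1. Link between infomax, capacity and quantization

The data are $\mathbf S=\mathbf M\boldsymbol\sigma$, where $\mathbf M$ is an invertible $N\times N$ matrix and the sources $\sigma_a$ are independent, with positive densities. The network computes
$$\mathbf h=\mathbf J\mathbf S=\mathbf X\boldsymbol\sigma,\qquad \mathbf X=\mathbf J\mathbf M .$$
Given $\mathbf S$, the outputs $V_i$ are independent, with laws $W(\cdot\,|\,f_i(h_i))$. The channel $W(\cdot\,|\,r)$ is fixed, and $r$ ranges over an interval. The transfer functions $f_i$ are arbitrary nondecreasing functions with values in this interval.

Throughout, a *neuron* is such a channel with capacity $0<C<\infty$, whose capacity achieving input law $\pi$ is unique and has finitely many atoms $r_1<\dots<r_K$. We call $K$ the number of *levels*. We write $\pi_k$ for the masses and $\alpha_k=\pi_1+\dots+\pi_k$. The two standard examples are:

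- the *Gaussian neuron*, where $V$ is $r$ plus a standard normal noise and $|r|\le r_{\max}$ [8];
- the *Poisson neuron*, where $V$ is a spike count of mean $r\in[0,r_{\max}]$ [9].

In both cases $C\to\infty$ as $r_{\max}\to\infty$. Moreover $K=2$ below a critical value $r_*$ of $r_{\max}$, and $K\ge3$ above it. One has $r_*\approx1.666$ for the Gaussian neuron [16], and $r_*\approx3.368$ for the Poisson neuron [9, 17].

We call $\mathbf X$ *optimal* if, with suitable $f_i$, it attains the maximum of $I(\mathbf S;\mathbf V)$ over all couplings and transfer functions. We call it *separating* if it has exactly one nonzero entry in each row and column. Both properties are unchanged by positive rescaling of the rows.

**Proposition 1.** *The maximum is $NC$. A matrix $\mathbf X$ is optimal if and only if its rows are nonzero and the variables*
$$Q_i=\#\{k<K:\ h_i>\theta_{ik}\},\qquad\text{where}\quad P(h_i\le\theta_{ik})=\alpha_k, \tag{1}$$
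*are mutually independent. Moreover $\pi_k\le e^{-C}$ for all $k$.*

*Proof.* Write $W_k=W(\cdot\,|\,r_k)$ and $\bar W=\sum_k\pi_kW_k$. The Kuhn–Tucker conditions give $D(W_k\|\bar W)=C$. Since $\bar W\ge\pi_kW_k$, we get $\pi_k\le e^{-C}$, a bound noted in [17]. The $W_k$ are linearly independent, because moving $\pi$ along a linear relation would give a second optimal law.

Put $R_i=f_i(h_i)$. As in [7], we use
$$I(\mathbf S;\mathbf V)=\sum_iI(R_i;V_i)-D\Big(P_{\mathbf V}\,\Big\|\prod_iP_{V_i}\Big)\le NC .$$
Equality means that each $R_i$ has law $\pi$ and that the $V_i$ are independent. By monotonicity, the first condition says that $R_i=r_{Q_i+1}$ almost surely. The tensor products of the $W_k$ are linearly independent, so the second condition then says that the $Q_i$ are independent. Both conditions can be met with $\mathbf X$ equal to the identity. ∎

### 2.2. Close to Gaussian expansion

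To see what these conditions contain, fix $N$ and take
$$\sigma_a=\sqrt{1-\epsilon^2}\,g_a+\epsilon\,\xi_a . \tag{2}$$
Here all variables are independent, the $g_a$ are standard normal, and the $\xi_a$ are bounded, with mean $0$, variance $1$ and third cumulants $\kappa_a$. Let $\mathbf X$ have unit rows. For $i\neq j$ put
$$\rho_{ij}=\langle h_ih_j\rangle_c,\qquad T_{ij}=\epsilon^{-3}\langle h_i^2h_j\rangle_c=\sum_a\kappa_aX_{ia}^2X_{ja},$$
$$\Delta_{ij}(\theta,t)=\mathrm{Cov}\big(1_{h_i>\theta},1_{h_j>t}\big).$$

Conditioning on the $\xi_a$ shows that $\Delta_{ij}$ is smooth in $(\mathbf X,\theta,t,\epsilon)$ for $\mathbf X$ near the orthogonal group and $\epsilon$ near $0$. The first two cumulants do not depend on $\epsilon$. Hence $\Delta_{ij}$ is its Gaussian value plus $\epsilon^3G$, with $G$ smooth.

Let $\phi$ be the normal density. The Gaussian value is $\phi(\theta)\phi(t)\rho_{ij}+O(\rho_{ij}^2)$. At $\epsilon=0$, $G$ is the first Gram–Charlier term, equal to $\frac12\phi(\theta)\phi(t)(\theta T_{ij}+tT_{ji})+O(\rho_{ij})$. Finally, $G$ vanishes for all $\epsilon$ when $\mathbf X$ is a signed permutation. If $\mu$ denotes the distance from $\mathbf X$ to the signed permutations, we obtain, for bounded $\theta,t$,
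$$\frac{\Delta_{ij}(\theta,t)}{\phi(\theta)\phi(t)}=\rho_{ij}\big(1+O(|\rho_{ij}|+\epsilon^3)\big)+\frac{\epsilon^3}2\,(\theta\,T_{ij}+t\,T_{ji})+O(\epsilon^4\mu). \tag{3}$$

Optimality requires $\Delta_{ij}=0$ at every pair of thresholds. With two levels this is a single equation, which a small correlation can satisfy. With three levels, $\theta$ and $t$ each take two values, and at leading order one gets
$$\langle h_ih_j\rangle_c=0,\qquad\langle h_i^2h_j\rangle_c=0\qquad(i\ne j). \tag{4}$$
These are the conditions of [5]. By Theorem 1 of that paper, proved in [6], they imply separation when all $\kappa_a\neq0$. We now turn to sources which need not be close to Gaussian.

## 3. BSS from conditions on quantized outputs

Let $\mathcal P$ be the set of strictly positive probability densities in the Schwartz class. With the Schwartz topology it is a Baire space. A law is *regular* if it has mean $0$, variance $1$ and a density in $\mathcal P$. After normalization, examples are the logistic law, finite Gaussian mixtures, and any law with all moments convolved with a Gaussian.

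**Theorem 1.**

- *(i) Let $\mathcal L$ be a finite set of regular non-Gaussian laws. There is $C_0<\infty$, depending only on $\mathcal L$, such that for every $N$, all sources with laws in $\mathcal L$, and every neuron of capacity $C\ge C_0$, a matrix is optimal if and only if it is separating.*
- *(ii) The dependence on $\mathcal L$ is necessary. For every neuron and every orthogonal $\mathbf X$, there are regular non-Gaussian sources for which $\mathbf X$ is optimal.*

The next result has no condition on the noise level.

**Theorem 2.** *Fix $\mathcal L$ as above, a neuron, and $\varepsilon>0$. There is $L$, independent of $N$, with the following property. If the sources have laws in $\mathcal L$ and $\mathbf X$ is optimal with unit rows, then each column of $\mathbf X$ has squared norm at most $\varepsilon$ once its $L$ entries of largest modulus are removed.*

The average squared norm of a column is $1$, so this excludes matrices such as Hadamard matrices of large order.

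**Theorem 3.** *Fix $N\ge2$ and a neuron with $K$ levels. There is a dense $G_\delta$ subset of $\mathcal P^N$ such that, for source densities in this set,*

- *(i) if $K\ge3$, every optimal matrix is separating;*
- *(ii) if $K=2$, every optimal matrix is, up to permutations of rows and columns, block diagonal with blocks of size at most four.*

*For $K=2$ and arbitrary positive source densities, some optimal matrix is not separating.*

**Theorem 4.** *Fix $N$ and a neuron with $K\ge3$. Every optimal matrix is separating in each of the following cases:*

- *(i) the sources are given by (2), all $\kappa_a\ne0$, and $\epsilon>0$ is small enough;*
- *(ii) $\pi_1=\pi_K$, and $\sigma_a=\sqrt{v_a}\,g_a$, where the $v_a>0$ are nonconstant random variables, the $g_a$ are standard normal, and all are independent.*

Case (ii) includes Laplace, logistic and Student sources. It applies to the Gaussian neuron, whose optimal law is symmetric by uniqueness. Hence, for $N\ge2$ such sources and Gaussian neurons, all information maxima separate when $r_{\max}$ is above $r_*\approx1.666$, and this fails below $r_*$. For Poisson neurons and generic sources, the same transition occurs at a maximal mean count of about $3.368$ spikes.

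## 4. Conditions uniform in the number of sources

In this section we prove Theorems 1 and 2. Rows are unit vectors, and the sources have laws in $\mathcal L$. Constants depend only on $\mathcal L$ and on the parameters shown. We view every system as part of one independent family containing countably many sources of each law, and we pass to subsequences without comment.

We use two classical results [3]. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian, possibly degenerate. By Marcinkiewicz's theorem, a law with all moments and finitely many nonzero cumulants is Gaussian.

A family of forms $h_i$ is called:

- *$\alpha$-split* if there are thresholds $\theta_i$ such that the events $\{h_i>\theta_i\}$ are independent, with probabilities in $[\alpha,1-\alpha]$. Chebyshev's inequality then gives $|\theta_i|\le\alpha^{-1/2}$.
- *$\delta$-independent* if the range of each $h_i$ is cut into finitely many intervals of probability at most $\delta$, and the interval labels are independent.

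Both properties survive sign changes of the $h_i$. For $\delta\le1/2$, a $\delta$-independent family is $\frac14$-split. By Proposition 1, an optimal matrix gives a family which is $e^{-C}$-independent and $\min(\pi_1,1-\pi_1)$-split.

### 4.1. Limits of pairs of outputs

Let $\varphi_c$ be the characteristic function of $\sigma_c$. It is a Schwartz function, it satisfies $|\varphi_c(t)|\le1-t^2/4$ near $0$, and $|\varphi_c|<1$ elsewhere. So $|\varphi_c(t)|\le(1+c_0t^2)^{-3}$ for some $c_0\in(0,1]$, and
$$\prod_c|\varphi_c(z_c)|\le(1+c_0|z|^2)^{-3}. \tag{5}$$
Consider single forms, or pairs of forms, whose covariance is bounded below. By (5) and Fourier inversion, their densities are uniformly bounded and uniformly Lipschitz. For them, convergence in law implies uniform convergence of the densities.

**Lemma 1.** *Let $x^n,y^n$ be finitely supported unit vectors. Along a subsequence, after relabelling sources of equal law, $x^n\to x$ and $y^n\to y$ in the sup norm, and $(x^n\cdot\boldsymbol\sigma,\,y^n\cdot\boldsymbol\sigma)$ converges in law to*
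$$(H,H')=(x\cdot\boldsymbol\sigma+g,\ y\cdot\boldsymbol\sigma+g').$$
*Here $(g,g')$ is centered Gaussian and independent of $\boldsymbol\sigma$. The covariances converge, and $H,H'$ have continuous positive densities.*

*Proof.* Order the sources of each law by decreasing $(x^n_c)^2+(y^n_c)^2$. The $m$-th value is at most $2/m$, so a diagonal argument gives convergence in the sup norm. If $m_n\to\infty$ slowly enough, the first $m_n$ coordinates of each law converge in $\ell^2$. Lindeberg's theorem applies to the remaining ones. Finally, each of $H,H'$ has an independent summand with a bounded, continuous, positive density. ∎

In particular, the densities of all forms of unit variance have a common positive lower bound on each bounded interval.

**Lemma 2.** *Fix $\alpha>0$.*

- *(i) There is $\rho<1$ such that $|x\cdot y|\le\rho$ for every $\alpha$-split pair $x\cdot\boldsymbol\sigma,\ y\cdot\boldsymbol\sigma$.*
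- *(ii) If $\max_c|x_cy_c|\to0$ along a sequence of such pairs, then the joint density minus the product of its marginals tends uniformly to $0$.*
- *(iii) In an $\alpha$-split family, each column has at most $L(\alpha,\eta)$ entries of modulus at least $\eta$.*

*Proof.* (i) Otherwise Lemma 1 gives a limit with $H'=\pm H$. One of the four quadrants at the limiting thresholds then has probability $0$, whereas each has probability at least $\alpha^2$.

(ii) In any limit, $x$ and $y$ have disjoint supports. If $g$ or $g'$ vanishes, $H$ and $H'$ are independent. Otherwise $P(H>\theta,H'>\theta')$ is strictly increasing in $\mathrm{Cov}(g,g')$, since its derivative is an average of Gaussian densities. Independence of the two events forces $\mathrm{Cov}(g,g')=0$. So every limit is a product law, and we conclude by (i) and (5).

(iii) The function
$$m_b(t)=\langle\sigma_b1_{\sigma_b>t}\rangle$$
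is continuous and positive. Suppose $|X_{ib}|\ge\eta$, and condition on $h_i-X_{ib}\sigma_b$, which lies in $[-2,2]$ with probability at least $3/4$. This gives
$$|\langle\sigma_b1_{h_i>\theta_i}\rangle|\ge\tfrac34\min\{m_b(t):|t|\le(\alpha^{-1/2}+2)/\eta\}.$$
The centered indicators are orthogonal, so Bessel's inequality bounds the number of such $i$. ∎

### 4.2. A source cannot be spread over many outputs

**Proposition 2.** *For all $\alpha,\varepsilon>0$ there is $\eta>0$ such that, in every $\alpha$-split family and for every $a$,*
$$\sum_{i:\,|X_{ia}|\le\eta}X_{ia}^2\le\varepsilon .$$

*Proof.* Suppose not. Then there is a sequence of families, each with a source $s=\sigma_a$ of a fixed law and a set $I$ of rows, such that $w_i=X_{ia}$ satisfies
$$\max_I|w_i|\to0,\qquad\sum_Iw_i^2\to\varepsilon .$$
Put $k_i=h_i-w_is$ and
$$Z(t)=\sum_{i\in I}w_i\big(1_{k_i+w_it>\theta_i}-P(h_i>\theta_i)\big).$$
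The process $Z(\cdot)$ is independent of $s$. The variable $Z(s)$ is a sum of independent, centered, uniformly small terms with bounded total variance. It therefore has a Gaussian limit. We show that it is also close to $Z(0)$ plus a multiple of $s$.

Let $p_i$ be the density of $h_i$ at $\theta_i$, and $p_{ij}$ that of $(h_i,h_j)$ at $(\theta_i,\theta_j)$. By Lemma 2(i) and (5), the densities of $k_i$ and $(k_i,k_j)$ are uniformly Lipschitz. They thus differ from those of $h_i$ and $(h_i,h_j)$ by $o(1)$.

Fix $t$ and let $d_i=1_{k_i+w_it>\theta_i}-1_{k_i>\theta_i}$. Uniformly in $i\ne j$,
$$\langle d_i\rangle=w_it\,(p_i+o(1)),\qquad\langle d_i^2\rangle=O(|w_i|),\qquad\langle d_id_j\rangle=w_iw_jt^2(p_{ij}+o(1)).$$
So the mean of $Z(t)-Z(0)$ tends to $\beta t$, where $\beta=\lim\sum_Iw_i^2p_i>0$. Its variance is
$$t^2\sum_{i\ne j}w_i^2w_j^2\,(p_{ij}-p_ip_j)+o(1).$$
For any $\eta'>0$ and any $i$, Lemma 2(iii) shows that at most $\eta'^{-2}L(\alpha,\eta')$ rows $j$ have $\max_c|X_{ic}X_{jc}|\ge\eta'$. These pairs contribute $o(1)$. For the other pairs, $|p_{ij}-p_ip_j|$ is uniformly small when $\eta'$ is small, by Lemma 2(ii). So the variance tends to $0$.

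Conditioning on $s$ and using dominated convergence, we get $Z(s)-Z(0)-\beta s\to0$ in probability. In particular $Z(0)$ is tight. In the limit, a Gaussian variable is the sum of $\beta s$ and an independent variable. By Cramér's theorem $s$ is Gaussian, a contradiction. ∎

Proposition 2 and Lemma 2(iii) prove Theorem 2.

### 4.3. Two outputs cannot share a large coefficient

**Lemma 3.** *For every $\eta>0$ there is $\delta>0$ such that every $\delta$-independent pair satisfies $\max_c|x_cy_c|\le\eta$.*

*Proof.* Otherwise Lemma 1 gives independent $H,H'$ with $x_cy_c\ne0$ for some $c$. The classical Darmois–Skitovich theorem for infinite forms [3] assumes bounded ratios of coefficients, so we argue directly with cumulants.

Group the sources with $x_cy_c\neq0$ according to the line through $(x_c,y_c)$, and represent each line by a unit vector $w$. For even $k\ge4$, define $v_w(k)\in\mathbb R^{\mathcal L}$ as follows. Its component for a given law is $\sum(x_c^2+y_c^2)^{k/2}$, summed over the sources of that law on that line. Let $\kappa(k)\in\mathbb R^{\mathcal L}$ list the $k$-th cumulants of the laws.

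The series defining $H,H'$ converge in every $L^p$, so cumulants add. By independence, the $k$-th cumulant of $z_1H+z_2H'$ has no mixed terms. Applying $\partial_{z_1}\partial_{z_2}$ gives, for all $z\in\mathbb R^2$,
$$\kappa(k)\cdot Y_z(k)=0,\qquad Y_z(k)=\sum_ww_1w_2\,(z\cdot w)^{k-2}\,v_w(k). \tag{6}$$

Let $\mathcal R$ be the ring of germs, for large even $k$, of absolutely convergent series $\sum_na_n\lambda_n^k$ with $\lambda_n>0$, where only finitely many bases $\lambda_n$ exceed any given positive number. A nonzero element is asymptotic to its leading term, so it is nonzero for all large $k$. Thus $\mathcal R$ is an integral domain. The vectors $v_w$ and $Y_z$ lie in $\mathcal R^{\mathcal L}$.

We claim that every $v_w$ is in the span of the $Y_z$ over the fraction field of $\mathcal R$. If not, some $b\in\mathcal R^{\mathcal L}$ is orthogonal to all $Y_z$ but not to all $v_w$. Taken together, the series $b\cdot v_w$ have only finitely many bases above any positive number. So some line $w^*$ gives the largest leading base $\lambda^*$. In $b\cdot Y_{w^*}$, the bases coming from any other line are multiplied by $|w\cdot w^*|<1$. The term with base $\lambda^*$ therefore survives, a contradiction.

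By the claim and (6), $\kappa(k)\cdot v_w(k)=0$ for all large even $k$. This number is the $k$-th cumulant of $\sum(x_c^2+y_c^2)^{1/2}\sigma_c$, summed over the line $w$. The symmetrization of this variable is Gaussian by Marcinkiewicz's theorem. By Cramér's theorem the sources on the line are Gaussian, a contradiction. ∎

### 4.4. Expansion of the covariance

Let $x,y$ be finitely supported unit vectors with $\sum_c|x_cy_c|\le1/2$, and put
$$\Delta(\theta,t)=\mathrm{Cov}(1_{x\cdot\boldsymbol\sigma>\theta},1_{y\cdot\boldsymbol\sigma>t}).$$
We use Hoeffding's kernel $\mathrm{Cov}(1_{\sigma_c>\theta},1_{\sigma_c>t})$ (see [18]). It is a probability density on $\mathbb R^2$ with finite moments, and both its marginals equal $m_c$. Its characteristic function is
$$\psi_c(u,v)=\frac{\varphi_c(u)\varphi_c(v)-\varphi_c(u+v)}{uv}.$$

Draw $\lambda$ uniformly in $[0,1]$. Given $\lambda$, draw independent pairs $(\sigma'_d,\sigma''_d)$ of copies of $\sigma_d$, which are equal with probability $\lambda$ and independent otherwise. Let $\Gamma$ be the law of $(x\cdot\boldsymbol\sigma',y\cdot\boldsymbol\sigma'')$. Let $\Gamma_c$ be the same law, with the pair of index $c$ drawn instead from Hoeffding's kernel.

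**Lemma 4.** *The laws $\Gamma,\Gamma_c$ have continuous, uniformly bounded densities, for which convergence in law implies uniform convergence. Moreover*
$$\Delta=\sum_cx_cy_c\,\Gamma_c,\qquad\|\Gamma_c-\Gamma\|_\infty=O(|x_c|+|y_c|). \tag{7}$$

*Proof.* First, $|\psi_c(u,v)|=O\big((1+u^2+v^2)^{-1}\big)$. To see this, let $|u|\ge|v|$ with $|u|$ large. If $|v|\ge|u|/2$, it suffices that the numerator is bounded. If $|v|<|u|/2$, the numerator vanishes at $v=0$ and has $v$-derivative $O(1/|u|)$.

Put $\zeta=(u,v)$ and
$$\varphi_d^\lambda=(1-\lambda)\varphi_d(ux_d)\varphi_d(vy_d)+\lambda\,\varphi_d(ux_d+vy_d).$$
Then
$$\hat\Gamma=\int_0^1\prod_d\varphi_d^\lambda\,d\lambda,\qquad\hat\Gamma_c=\psi_c(ux_c,vy_c)\int_0^1\prod_{d\ne c}\varphi_d^\lambda\,d\lambda .$$
Hoeffding's identity reads $uv\,\hat\Delta=\prod_d\varphi_d^0-\prod_d\varphi_d^1$. Differentiating the product in $\lambda$ gives $\hat\Delta=\sum_cx_cy_c\hat\Gamma_c$.

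Expand $\prod_{d\ne c}\varphi_d^\lambda$ as a mixture of products of the form (5). In each of them, the vector of arguments $z$ is linear in $\zeta$, and
$$|z|^2+u^2x_c^2+v^2y_c^2\ge|\zeta|^2/2 .$$
Also $\min(x_c^2,y_c^2)\le1/2$, so the map $\zeta\mapsto z$ has norm at least $1/2$. Hence $|z|\ge|e\cdot\zeta|/2$ for some unit vector $e$. It follows that $|\hat\Gamma_c|$ is at most a constant times an average of the functions
$$(1+|\zeta|^2)^{-1}\big(1+(e\cdot\zeta)^2\big)^{-1}.$$
These are rotations of one integrable function. Likewise $|\hat\Gamma|\le(1+c_0|\zeta|^2/2)^{-3}$. Fourier inversion gives the first sentence of the lemma and the identity in (7).

If $x_c^2+y_c^2>1/4$, the estimate in (7) follows from boundedness. Otherwise $|z|^2\ge|\zeta|^2/4$. Both $\psi_c(ux_c,vy_c)$ and $\varphi_c^\lambda$ equal $1+O(|ux_c|+|vy_c|)$, and (5) gives the estimate. ∎

Let $e_b$ denote a coordinate vector.

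**Lemma 5.** *There are $\varepsilon_0,\delta_0,B>0$ such that every $\delta_0$-independent pair with $|y-e_b|\le\varepsilon_0$ satisfies*
$$|x_b|\le B\sum_{c\ne b}|x_cy_c|\,(|x_c|+|y_c|). \tag{8}$$
*If also $|x-e_a|\le\varepsilon_0$ for some $a\ne b$, the term $c=a$ can be omitted.*

*Proof.* Take a sequence of counterexamples to (8) with $\varepsilon_0,\delta_0\to0$ and $B\to\infty$, in which $\sigma_b$ has a fixed density $p_b$. By Lemma 3, $x_b\to0$, so Lemma 4 applies. Let $p_H$ be the limiting density of $x\cdot\boldsymbol\sigma$. From the definitions of $\Gamma$ and $\Gamma_b$, we have uniformly
$$\Gamma\to p_H(\theta)\,p_b(t),\qquad\Gamma_b\to p_H(\theta)\,m_b(t).$$
Since $m_b'(t)=-t\,p_b(t)$, the ratio $\tau_b=m_b/p_b$ is constant only for a Gaussian law. So the two limits are linearly independent, and their values at two suitable points form an invertible matrix.

Because $\delta_0\to0$ and the limiting densities are positive, any point of the plane is a limit of pairs of interval endpoints. At such pairs $\Delta=0$. If $R$ denotes the sum in (8), then (7) gives there
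$$x_by_b\,\Gamma_b+\Big(\sum_{c\ne b}x_cy_c\Big)\Gamma=O(R).$$
Solving the two equations gives $x_b=O(R)$, a contradiction.

For the second statement, keep the term $x_ay_a\Gamma_a$ separate as well. The limits of $\Gamma,\Gamma_a,\Gamma_b$ are $p_a(\theta)p_b(t)$ times $1$, $\tau_a(\theta)$ and $\tau_b(t)$. They are linearly independent, and the same argument applies with three points. ∎

### 4.5. Proof of Theorem 1

(i) Separating matrices are optimal by Proposition 1. It remains to show that a square matrix giving a $\delta$-independent family is separating, once $\delta$ is small enough.

In each column choose an entry of largest modulus, and call it the *pivot*. By Lemma 3, the other entries are uniformly small when $\delta$ is small. By Proposition 2, the sum of their squares in each column is at most $\gamma$, where $\gamma\to0$ as $\delta\to0$, uniformly in $N$.

Fix $0<\varepsilon\le\min(\varepsilon_0,1/2)$ with $2B\varepsilon^2<1$. Then fix $\delta\le\min(\delta_0,1/2)$ so that
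$$\gamma'=(8B^2+1)\gamma\le\varepsilon^2/2 .$$
Call row $j$ *good* if it is within $\varepsilon$ of $\pm e_{b(j)}$ for some $b(j)$, and call the column $b(j)$ good too. Since $X_{j\,b(j)}^2\ge1/4>\gamma$, this entry is a pivot. So $j\mapsto b(j)$ is injective, and there are as many bad rows as bad columns, say $n$.

Suppose $n>0$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_{i\text{ bad}}\ \sum_{b\text{ good}}X_{ib}^2\le4B^2\sum_{i\text{ bad}}\ \sum_{j\text{ good}}\ \sum_{c\ne b(j)}X_{ic}^2X_{jc}^2 .$$
The terms in which $X_{jc}$ is not a pivot add up to at most $n\gamma$. If $X_{jc}$ is a pivot, then column $c$ is bad and the $X_{ic}$ are not pivots. These terms also add up to at most $n\gamma$.

The bad rows have total squared weight $n$. At most $8B^2n\gamma$ of it lies in good columns, and at most $n\gamma$ lies on non-pivot entries of bad columns. The rest, at least $n(1-\gamma')$, lies on at most $n$ pivots. One of them has square at least $1-\gamma'$. Its row is then within $\sqrt{2\gamma'}\le\varepsilon$ of a signed coordinate vector, so it is good, a contradiction.

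Thus all rows are good. After a permutation and sign changes, row $i$ is within $\varepsilon$ of $e_i$. Let $\mu=|X_{ij}|$ be the largest off-diagonal modulus. The second part of Lemma 5 gives
$$\mu\le B\sum_{c\ne i,j}\big(X_{ic}^2|X_{jc}|+|X_{ic}|X_{jc}^2\big)\le2B\varepsilon^2\mu .$$
Hence $\mu=0$, and we may take $C_0=\ln(1/\delta)$.

(ii) Start with standard normal sources, for which $\mathbf X$ is optimal, and keep the thresholds fixed. The $K^N$ cell probabilities are linear in the density of $\sigma_1$. So there is a nonzero, smooth, compactly supported perturbation of this density which preserves these probabilities and the moments of order $0,1,2$. A small multiple of it keeps the density positive and makes it non-Gaussian. Repeat for $\sigma_2,\dots,\sigma_N$ in turn. ∎

## 5. Generic sources

We now prove Theorem 3. The last statement is immediate. Take $h_1=\sigma_1+\sigma_2$ and $h_i=\sigma_i$ for $i\ge3$, and turn $h_2$ from $h_1$ to $-h_1$ in the plane of the first two sources. The covariance of the binary variables $Q_1,Q_2$ passes continuously from positive to negative values. Where it vanishes, the matrix is optimal.

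For (i) and (ii) we count equations and unknowns. We then show that the equations are independent as conditions on the sources.

### 5.1. Equations and unknowns

An optimal matrix is invertible. Indeed, if $\sum_iw_ih_i=0$ with $w\neq0$, then $\sum_iw_i(h_i-\theta_{i1})$ is constant, yet it takes both signs by independence of the $Q_i$.

Join two rows when their supports meet. The connected components of this graph give square diagonal blocks, each optimal for its own sources. Consider one block, with a fixed pattern of zeros, $n$ rows $x_i$, and $E$ edges. We must exclude $n\ge2$ if $K\ge3$, and $n\ge5$ if $K=2$.

After permuting columns and rescaling rows, the diagonal entries are fixed signs. Each nonzero off-diagonal entry $X_{ij}$ gives an edge $\{i,j\}$. So the unknowns $\lambda=(\mathbf X,\theta)$ range over an open set $\Lambda\subset\mathbb R^d$ with
$$d\le2E+n(K-1).$$
On $\Lambda$ the matrix is invertible with the given pattern, and the thresholds of each row are distinct.

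For a set $I$ of rows, let $A(I)$ be the union of their supports. For each $e=(I,(k_i)_{i\in I})$ with $I$ nonempty and connected, put
$$F_e(s)=\prod_{i\in I}1\{x_i\cdot s>\theta_{ik_i}\}.$$
If $p=(p_a)$ are the source densities, optimality implies
$$P_e(\lambda,p):=\int F_e\prod_{a\in A(I)}p_a(s_a)\,ds_a=\prod_{i\in I}(1-\alpha_{k_i}). \tag{9}$$

Let $r$ be the number of these equations. We claim that $r>d$ in the cases to be excluded. For $K\ge3$ and $n\geq2$, single rows and edges already give $r\ge n(K-1)+4E>d$.

For $K=2$ and $n\ge5$, we need more than $E$ connected sets of size at least three. First let $n=5$. A spanning tree supplies three triples, two quadruples and the whole set, which settles $E\le5$. A disconnected triple is determined by two missing edges. So there are at least $13-\binom{10-E}2$ such connected sets, which settles $E\ge6$. For $n>5$, remove a vertex that leaves the graph connected. If its degree is $\ell$, it lies in at least $\max(n-2,\,2^\ell-\ell-1)\ge\ell$ such sets. The claim follows by induction.

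### 5.2. Independence of the equations

We will bound the singular set of every linear combination of the equations, as Birch did for systems of forms [19]. The bound comes from a large diagonal restriction, an idea also used for the geometric rank of tensors [20]. By a *test function* we mean a smooth compactly supported function with zero integral.

**Lemma 6.** *Fix $\lambda$, an integer $m$, and a set $A$ of $q\ge2$ sources. Let $F=\sum c_eF_e$ be a nontrivial real combination of the $F_e$ with $A(I)=A$. There are complex test functions $\nu_{aj}$, for $a\in A$ and $j\le m$, such that the form*
$$w\mapsto\int F(s)\prod_{a\in A}\Big(\sum_{j=1}^mw_j\nu_{aj}(s_a)\Big)ds_a \tag{10}$$
*has no critical point in $\mathbb C^m$ other than $0$.*

*Proof.* Choose $e=(I,k)$ with $c_e\ne0$. Let $I_0\subset I$ be minimal among the connected sets with $A(I_0)=A$, and let $\mathcal V\subset\mathbb R^A$ be the span of its rows. A *truncation* of a row is obtained by setting to zero some, but not all, of its nonzero entries.

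*Step 1: no truncation of a row $x\in I_0$ lies in $\mathcal V$.* Otherwise some nonzero combination $\sum_{y\in Y}\beta_yy$ of other rows of $I_0$, with all $\beta_y\ne0$, is supported in the support of $x$. Every source used by a row of $Y$ is then used by another row of $Y\cup\{x\}$. The component of $x$ in $Y\cup\{x\}$ has at least two vertices, so it contains a row $y\ne x$ whose removal leaves it connected. The rest of this component covers the support of $y$. Hence $I_0\setminus\{y\}$ is connected and covers $A$, contradicting minimality.

*Step 2: choice of points.* Let
$$\Pi=\{s\in\mathbb R^A:\ x_i\cdot s=\theta_{ik_i}\text{ for }i\in I_0\}.$$
Consider a point of $\Pi$ lying on no other threshold hyperplane of $F$. On a small box $O$ around it,
$$F=\sum_{I'\subset I_0}b_{I'}F_{I'},\qquad F_{I'}=\prod_{i\in I'}1\{x_i\cdot s>\theta_{ik_i}\}.$$
The top coefficient is
$$b_{I_0}=\sum c_{\tilde e}\prod_{i\in\tilde I\setminus I_0}1\{x_i\cdot s>\theta_{i\tilde k_i}\},$$
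summed over the $\tilde e=(\tilde I,\tilde k)$ with $\tilde I\supset I_0$ and $\tilde k=k$ on $I_0$. The rows are linearly independent, so the forms $x_i\cdot s$ appearing here take arbitrary values on $\Pi$. The products are therefore linearly independent on $\Pi$, and we can choose the point so that $b_{I_0}\ne0$.

Take $s^1,\dots,s^m\in\Pi\cap O$. A map $j:A\to\{1,\dots,m\}$ defines the mixed point $(s_a^{j(a)})_{a\in A}\in O$. If $j$ is not constant, then by connectedness it is not constant on the support of some row $x_i$, $i\in I_0$. By Step 1, the value of $x_i$ at the mixed point is a nonconstant affine function of $(s^1,\dots,s^m)\in\Pi^m$. So, for a generic choice, each such mixed point is off one of the hyperplanes defining $\Pi$. Near it, $F$ is a combination of the $F_{I'}$ with $I'\ne I_0$.

*Step 3: choice of test functions.* Choose $\omega=\sum_{i\in I_0}\beta_ix_i$ with all $\beta_i\ne0$ and all $\omega_a\ne0$. Let $\chi\ge0$ be a smooth bump with small support and $\chi(0)>0$. Put
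$$\nu_{aj}(t)=\frac1{\mathrm iR\omega_a}\,\frac d{dt}\Big[\chi(t-s_a^j)\,e^{\mathrm iR\omega_at}\Big].$$
Each product $\prod_a\nu_{a\,j(a)}$ is $e^{\mathrm iR\omega\cdot s}$ times an amplitude supported near the mixed point. The amplitude converges in $C^\infty$ as $R\to\infty$.

Use linear coordinates that include $x_i\cdot s$ for $i\in I_0$. If $I'\ne I_0$, repeated integration by parts in a coordinate $i\in I_0\setminus I'$ shows that the integral against $F_{I'}$ decays faster than any power of $R$. For constant $j$, integration by parts in each coordinate $i\in I_0$ shows that the integral against $F_{I_0}$ is
$$R^{-|I_0|}\,e^{\mathrm iR\sum_i\beta_i\theta_{ik_i}}\,(\gamma_j+o(1)).$$
Here $\gamma_j$ is a nonzero multiple of $\int_\Pi\prod_a\chi(s_a-s_a^j)>0$.

After normalization, (10) thus tends to $\sum_j\gamma_jw_j^q$. This form has no nonzero critical point, and that property is open. ∎

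If $A$ is a single source, then $F$ is a nonconstant step function, and some test function $\nu$ has $\int F\nu\ne0$.

### 5.3. End of the proof of Theorem 3

Fix $\lambda_0\in\Lambda$ and take $m=2r$. For given test functions, the properties just obtained are open in $(\lambda,c)$. The unit spheres of coefficients are compact. So there are a compact neighbourhood $\Lambda_0$ of $\lambda_0$ and finite dimensional spaces $\mathcal U_a$ of real test functions whose complexifications contain suitable test functions for all $\lambda\in\Lambda_0$, all $A$ and all $c\neq0$. Put $\mathcal U=\prod_a\mathcal U_a\cong\mathbb R^D$.

Fix any densities $p$. For $\lambda\in\Lambda_0$, let $Z_\lambda$ be the set of $z\in\mathcal U$ such that $p+z$ solves (9). We show that
$$\dim Z_\lambda\le D-r. \tag{11}$$

Take a unit vector $c\in\mathbb R^r$ and consider the polynomial $z\mapsto\sum_ec_eP_e(\lambda,p+z)$. Let $A$ be a set of largest size $q$ among the $A(I)$ with $c_e\ne0$. If $q=1$, the polynomial is affine and nonconstant, so it has no critical point.

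If $q\ge2$, consider the complex subspace spanned by the $m$ vectors $(\nu_{aj})_{a\in A}$, extended by zero outside $A$. On each translate of this subspace, the polynomial has leading form (10). It therefore has finitely many critical points on that translate. Its critical set in $\mathcal U$ thus has dimension at most $D-2r$.

Taking the union over $c$, the semialgebraic set where the differentials $dP_e$ are dependent has dimension less than $D-r$. Outside this set, $Z_\lambda$ is a manifold of codimension $r$. This proves (11).

The coefficients of the system (9) are smooth in $\lambda$, as the change of variables $h=\mathbf Xs$ shows. Apply $C^1$ cell decomposition [21] to the semialgebraic set of pairs (coefficients, solution). Each of its finitely many cells is a $C^1$ image, fibre by fibre, of a cell of coefficients times a cube $(0,1)^f$. By (11), the cells lying over our systems have $f\le D-r$. Hence $\bigcup_{\lambda\in\Lambda_0}Z_\lambda$ is covered by finitely many locally Lipschitz images of subsets of $\mathbb R^{d+D-r}$. Since $d<r$, it has Lebesgue measure zero in $\mathcal U$.

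For small $z$, the densities $p+z$ remain in $\mathcal P$. So the set of densities for which (9) has a solution in $\Lambda_0$ has empty interior. It is also closed, by compactness of $\Lambda_0$. Countably many such neighbourhoods cover all blocks, patterns and signs, and Baire's theorem completes the proof. ∎

## 6. Two explicit families of sources

*Proof of Theorem 4(i).* Suppose there are optimal non-separating matrices, with unit rows, along a sequence $\epsilon\to0$. In the limit, each pair of outputs is Gaussian with two independent half-line events. So the limiting matrix is orthogonal. The thresholds tend to distinct normal quantiles.

Apply (3) at $(\theta_{i1},\theta_{j1})$, $(\theta_{i2},\theta_{j1})$ and $(\theta_{i1},\theta_{j2})$. This is a linear system for $(\rho_{ij},\epsilon^3T_{ij},\epsilon^3T_{ji})$ whose matrix has an invertible limit. Hence
$$T_{ij}=O(\epsilon\mu)\qquad(i\ne j).$$
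The limiting matrix thus satisfies (4) for the sources $\xi_a$. By the theorem of Nadal and Parga [5, 6] it is a signed permutation, so $\mu\to0$.

After relabelling the sources and changing their signs, $\mathbf X$ tends to the identity. Then $X_{ii}=1+O(\mu^2)$ and $T_{ij}=\kappa_iX_{ji}+O(\mu^2)$. This gives $\mu=O(\epsilon\mu+\mu^2)$, so $\mu=0$ eventually, a contradiction. ∎

*Proof of Theorem 4(ii).* We use the conditioning argument by which correlation inequalities pass to Gaussian mixtures [22]. Each $h_i$ is symmetric and $\pi_1=\pi_K<1/2$, so its extreme thresholds are $\pm t_i$ with $t_i>0$. At an optimum the events $\{|h_i|\le t_i\}$ are independent.

Let $u_i=P(|h_i|\le t_i\mid v_1,\dots,v_N)$. It is nonincreasing in each $v_a$, and strictly decreasing if $X_{ia}\ne0$. Suppose that rows $i\neq j$ share a source $a$. Then
$$P(|h_i|\le t_i,\ |h_j|\le t_j)\ \ge\ \langle u_iu_j\rangle\ \ge\ \big\langle\langle u_i|v_a\rangle\langle u_j|v_a\rangle\big\rangle\ >\ \langle u_i\rangle\langle u_j\rangle .$$
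The first step is Šidák's inequality [23], that symmetric strips are nonnegatively correlated under a centered Gaussian law. The second is Harris's inequality for monotone functions of independent variables, applied given $v_a$. The third holds because both factors are strictly decreasing functions of the nonconstant variable $v_a$.

This contradicts independence. So the $N$ nonzero rows have disjoint supports, and $\mathbf X$ is separating. ∎

## 7. Conclusion

We have shown that the zero noise limit is not needed for infomax to perform BSS. For regular non-Gaussian sources drawn from a fixed finite set of laws, a finite capacity per neuron gives exact separation, whatever the size of the network. For generic sources, the criterion is that the optimal transfer function has a third level. For weakly skewed sources, this third level is what enforces the cross-cumulant conditions of [5].

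These results concern global maxima, with as many outputs as sources and no input noise. They do not address the convergence of learning rules. The constant $C_0$ comes from compactness arguments and is not explicit, and we have not shown that the block size four in Theorem 3 is attained.
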